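\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\title{On equivalence between conditional random fields and hidden Markov chains when the law of observations is prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear-chain conditional random field (CRF) fixes the law of labels given observations and leaves the law of observations free. It is known that one special choice of the latter turns the CRF into a hidden Markov chain (HMC). We determine what this equivalence costs when the law of observations is prescribed. For any CRF with bounded transition potentials and any hidden Markov law of observations, we construct a hidden Markov model of polynomial size which has exactly the CRF as posterior and matches the prescribed law within a factor $e^{\pm\eps}$. For fixed accuracy and sequences of length $N$ over $\ell$ letters, the worst-case overhead in states is $\exp\Theta(\sqrt{\log\ell\,\log N})$, however many labels are allowed. For almost every homogeneous CRF with $k$ labels and positive Markov observations, it is $\Theta((\log(N/\eps))^{k-1})$. Without a bound on the transition potentials, it can be exponential in $\sqrt k$.
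\end{abstract}

\section{Introduction}

Consider labels $X_{1:N}$ with values in a set $\Omega$ of $k$ elements, and observations $Y_{1:N}$ with values in an alphabet $\Lambda$ of $\ell\ge2$ letters. We write $x,y$ for $x_{1:N},y_{1:N}$ when no confusion can arise. A linear-chain CRF \citep{lafferty} is a conditional law
\begin{equation}\label{crf}
p(x|y)=\frac{f(x,y)}{\kappa(y)},\qquad
f(x,y)=\exp\Big[\sum_{n=1}^{N-1}V_n(x_n,x_{n+1})+\sum_{n=1}^N U_n(x_n,y_n)\Big],
\end{equation}
where $\kappa(y)=\sum_x f(x,y)$. \citet{amp21,amp23} regard it as the family of all joint models
\begin{equation}\label{joint}
P(x,y)=r(y)\,p(x|y),
\end{equation}
with $r$ an arbitrary law, and prove that this family contains an HMC. Related equivalences are due to \citet{smith} and \citet{heigold}.

That HMC corresponds to $r\propto\kappa$, a law dictated by the potentials. The usual argument for CRFs concerns the other members of the family: a generative model has to describe the observations too, and in doing so it constrains its posterior \citep{minka,sutton}. To answer this argument one needs a hidden Markov model that has the posterior $p$ and a \emph{given} law $r$ at the same time. This paper determines how many states such a model needs.

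Let us make the question precise. A \emph{triplet Markov chain} (TMC) \emph{of size $s$} is a Markov chain $(X_n,W_n,Y_n)_{n\le N}$ whose auxiliary variables $W_n$ take at most $s$ values \citep{tmc}. Its transitions may depend on $n$ and $N$. HMCs and pairwise Markov chains have size $1$. Let $q$ be the law of $(X_{1:N},Y_{1:N})$ in a TMC. For $0<\eps\le1$, we call the TMC \emph{$\eps$-equivalent} to \eqref{joint} if
\begin{equation}\label{equiv}
e^{-\eps}r(y)\le q(y)\le e^{\eps}r(y)\ \text{ for all }y,\qquad q(x|y)=p(x|y)\ \text{ whenever }r(y)>0 .
\end{equation}
This implies $d(P,q)\le\eps$, where $d$ is the total variation distance. Our constructions achieve \eqref{equiv}, while our lower bounds only use $d(P,q)$. The constructions assume that, for some $B>0$,
\begin{equation}\label{B}
|V_n(x,x')-V_n(\tilde x,x')|\le B\qquad\text{for all $n$ and all labels }x,\tilde x,x'.
\end{equation}
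The potentials $U_n$ are unrestricted. Suppose that $r$ is the law of observations of some HMC with $R$ states. We prove the following.
\begin{enumerate}
\item Under \eqref{B} there is an $\eps$-equivalent TMC of size at most
\[
R\,\ell^{C}\exp\Big(C\sqrt{\log\ell\,\log(N/\eps)}\Big),
\]
where $C$ depends only on $B$ (Proposition \ref{poly}). This is polynomial in all parameters and independent of $k$. For fixed $\eps$ and large $N$ it is optimal up to the constant in the exponent (Proposition \ref{worst}).
\item For fixed $k$ and $B$, size $O(R(\log(2N/\eps))^{k-1})$ suffices, whatever the alphabet (Proposition \ref{polylog}). This order is necessary for almost every homogeneous CRF, even with independent binary observations (Proposition \ref{generic}).
\item Without \eqref{B}, a size exponential in $\sqrt k$ can be necessary, with $\ell$ and $N$ polynomial in $k$ (Proposition \ref{expo}).
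\end{enumerate}

The closest question we know of is the conformant learning of \citet{khosravi}. Among the naive Bayes models with a given logistic posterior, they select the one that best fits the observations; they use no auxiliary states and do not seek to reach a prescribed law. The obstacle to doing so is the division by $\kappa$. By \citet{bell}, the reciprocal of a positive function computed by a weighted automaton is computed by another one only if the function has an unambiguous automaton, so approximation is the natural goal. The classical forgetting properties of filters \citep{cappe} suggest two approximations. Truncating the backward recursion to a window costs $\ell^{O(\log(N/\eps))}$ states, and quantizing it costs $(N/\eps)^{O(k)}$ states. Neither bound is polynomial in all parameters. Approximation by HMCs of a given size is studied by \citet{finesso}. To our knowledge, the three results above are new.

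\section{Linear-chain CRF and TMC}

\subsection{Matrix products and Markov chains}

Set $V_0=0$ and $M_n(x,x')=\exp[V_{n-1}(x,x')+U_n(x',y_n)]$. Every coordinate of $M_1\cdots M_N\one$ equals $\kappa(y)$, and \eqref{B} reads
\begin{equation}\label{rows}
M_n(x,x')\ge e^{-B}M_n(\tilde x,x').
\end{equation}
Throughout, $\delta=e^{-2B}$. The positive constants $c,C$ may change from line to line, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

We say that a function $g$ on $\Lambda^N$ has \emph{width} $D$ if $g(y)=S_1(y_1)\cdots S_N(y_N)$, where the $S_n(y_n)$ are nonnegative matrices with at most $D$ rows and columns, the first being a row and the last a column. The law of observations of an HMC with $R$ states has width $R$.

\begin{lemma}\label{reduce}
Let $r$ have width $R$. Let $g>0$ have width $D$ and satisfy $\max_y g\kappa\le e^\eps\min_y g\kappa$. Then some TMC of size $RD$ is $\eps$-equivalent to \eqref{joint}.
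\end{lemma}

\begin{proof}
Put $q(x,y)\propto r(y)g(y)f(x,y)$. Its posterior is $p$, and $q(y)/r(y)$ is $g(y)\kappa(y)$ divided by its mean under $r$. This gives \eqref{equiv}. By taking tensor products, $rg$ has width $RD$. Calling its matrix indices $w_n$, we see that $q$ is a marginal of a law proportional to a product of nonnegative factors $\psi_n(x_{n-1},w_{n-1};x_n,w_n,y_n)$, with $x_0,w_0$ fixed.

We normalize as in \citet{amp21}. Set $\beta_N=1$ and $\beta_{n-1}(x_{n-1},w_{n-1})=\sum_{x_n,w_n,y_n}\psi_n\beta_n$. The law is then the Markov chain with transitions $\psi_n\beta_n/\beta_{n-1}$. States where the denominator vanishes are never visited.
\end{proof}

These transitions do not depend on $y_{n-1}$. The TMCs we construct are therefore ordinary HMCs, with hidden state $(X_{n-1},W_{n-1},X_n,W_n)$.

The next Lemma is the classical forgetting property of positive matrices \citep{birkhoff}.

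\begin{lemma}\label{forget}
A product of $L$ positive matrices satisfying \eqref{rows} has entries $u(x)v(x')(1-h(x,x'))$, with $u,v>0$ and $0\le h\le(1-\delta)^L$.
\end{lemma}

\begin{proof}
Let $\beta_L=\one$, $\beta_{n-1}=M_n\beta_n$ and $G_n(x,x')=M_n(x,x')\beta_n(x')/\beta_{n-1}(x)$. The $G_n$ are stochastic, and $G_n(x,\cdot)\ge\delta G_n(\tilde x,\cdot)$. For a nonzero vector $g\ge0$ it follows that $\max G_ng\le\max g$ and
\[
\min G_ng\ge\delta\max G_ng+(1-\delta)\min g .
\]
Thus $G_n$ multiplies $1-\min g/\max g$ by at most $1-\delta$. Apply this to the coordinate vectors. Take $u=\beta_0$, and let $v(x')$ be the largest entry of column $x'$ in $G_1\cdots G_L$.
\end{proof}

\subsection{Equivalence with a polynomial number of states}

\begin{proposition}\label{poly}
Assume \eqref{B}, let $r$ have width $R$, and put $L=\lceil6/\delta\rceil$. For every integer $t\ge1$ there is a TMC which is $\eps$-equivalent to \eqref{joint} and has size at most
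\[
6R\,\ell^{10Lt}\,(20N/\eps)^{2/t}.
\]
\end{proposition}

The choice $t=\lceil\sqrt{\log(20N/\eps)/\log\ell}\,\rceil$ gives the bound of the Introduction. The proof writes $1/\kappa$ as a product of Hilbert--Schmidt operators, truncates them, and then removes their signs. The truncation is in the spirit of tensor trains \citep{oseledets}, and the use of polyhedral cones to remove signs goes back to \citet{heller}.

\begin{proof}
If $N<L$, then $g=1/\kappa$ has width $\ell^N$ and Lemma \ref{reduce} applies. Otherwise, cut the sites into $J$ consecutive blocks with lengths between $L$ and $2L$. Put $\rho=1/15$.

\emph{Step 1: a nonlinear recursion.} By Lemma \ref{forget}, the product of the $M_n$ over block $j$ is $u_j(x)v_j(x')(1-h_j(x,x'))$, with $0\le h_j\le e^{-6}<\rho^2$. Let $v_0=1/k$ and $u_{J+1}=1$. For $0\le j\le J$, write $v_ju_{j+1}=c_j\mu_j$, with $c_j>0$ and $\mu_j$ a probability on $\Omega$. Then
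\[
\kappa=c_0\cdots c_J\,\tilde\kappa,\qquad\tilde\kappa=\mathbb E\prod_{j=1}^J\big(1-h_j(\xi_{j-1},\xi_j)\big),
\]
where the $\xi_j\sim\mu_j$ are independent. Add a dummy step with $\mu_{J+1}$ uniform and $h_{J+1}=0$. Let $H_j:L^2(\mu_{j-1})\to L^2(\mu_j)$ be the integral operator with kernel $h_j$. Its Hilbert--Schmidt norm is at most $\rho^2$, whatever $k$. Define $z_j\in L^2(\mu_j)$ by
\[
z_0=0,\qquad z_j=\frac{H_j(1-z_{j-1})}{1-\langle z_{j-1},1\rangle}.
\]
Each value of $z_j$ is an average of values of $h_j$, so $0\le z_j\le\rho^2$. By induction, the conditional expectation of $\prod_{i\le j}(1-h_i)$ given $\xi_j$ is $(1-z_j(\xi_j))\prod_{i<j}(1-\langle z_i,1\rangle)$. Hence $\tilde\kappa=\prod_{j\le J}(1-\langle z_j,1\rangle)$.

\emph{Step 2: linearization.} Consider the real Hilbert spaces $\mathcal F_j=\bigoplus_{i\ge0}L^2(\mu_j)^{\otimes i}$. Let $\ee$ be the vector $1$ of the component $i=0$, and write $v=v^0\ee+v^\perp$ for $v\in\mathcal F_j$. Put $\Psi(z)=\bigoplus_i(z/\rho)^{\otimes i}$. With $\zeta=z_{j-1}/\rho$, component $i$ of $\Psi(z_j)/(1-\langle z_{j-1},1\rangle)$ is
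\[
\big(\rho^{-1}H_j1-H_j\zeta\big)^{\otimes i}\,\big(1-\rho\langle\zeta,1\rangle\big)^{-i-1}.
\]
Expand this in powers of $\zeta$. Each term is the image of a tensor power of $\zeta$ under a tensor product of copies of the vector $\rho^{-1}H_j1$, the operator $-H_j$ and the form $\rho\langle\cdot,1\rangle$. All three have Hilbert--Schmidt norm at most $\rho$, and this norm is multiplicative under tensor products. The norms of all terms, counted with their coefficients, thus sum to at most
\[
\sum_{i\ge0}(2\rho)^i(1-\rho)^{-i-1}=\frac1{1-3\rho}=\frac54 .
\]
One of the terms is $\ee\ee^*$, of norm $1$. Summing them gives an operator $T_j:\mathcal F_{j-1}\to\mathcal F_j$ with
\begin{equation}\label{HS}
\|T_j-\ee\ee^*\|_{\HS}\le\frac14,\qquad
\Psi_j:=T_j\cdots T_1\ee=\frac{\Psi(z_j)}{\prod_{i<j}(1-\langle z_i,1\rangle)} .
\end{equation}
In particular $\Psi_j^0$ is nondecreasing in $j$, $\|\Psi_j^\perp\|\le\Psi_j^0/2$, and $\Psi_{J+1}^0=1/\tilde\kappa$.

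\emph{Step 3: truncation.} Put $\tau=\eps/(20N)$ and $D=\lceil\frac{25}{16}\tau^{-2/t}\rceil$, so that $2\le D\le3\tau^{-2/t}$. By \eqref{HS}, the geometric mean of $\sigma_1(T_j),\dots,\sigma_D(T_j)$ is at most $5/(4\sqrt D)$. The product of the $D$ largest singular values is submultiplicative, being the norm of the $D$-th exterior power. Hence, for $j\ge t$,
\[
\sigma_D(T_j\cdots T_{j-t+1})\le\big(5/(4\sqrt D)\big)^t\le\tau .
\]
Let $\Pi_j$ be the orthogonal projector on the span of $\ee$ and the first $D-1$ left singular vectors of this product. For $j<t$, project instead on the span of $\ee$ and $\Psi_j$. The vector $\Psi_j-\Pi_j\Psi_j$ is orthogonal to $\ee$. It vanishes for $j<t$, and otherwise its norm is at most $\tau\|\Psi_{j-t}\|\le2\tau\Psi_j^0$.

Order each $\mathcal F_j$ by the cone $\{v:\|v^\perp\|\le v^0\}$. The preceding estimates give
\[
(1-4\tau)\Psi_j\preceq\Pi_j\Psi_j\preceq(1+4\tau)\Psi_j .
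\]
The $\Pi_j$ preserve the cones. So do the $T_j$, since $\|T_jv-v^0\ee\|\le\sqrt2\,v^0/4\le v^0/2$ on the cone. By induction, $\tilde\Psi_j=\Pi_jT_j\cdots\Pi_1T_1\ee$ lies between $(1-4\tau)^j\Psi_j$ and $(1+4\tau)^j\Psi_j$. Define $g=\tilde\Psi_{J+1}^0/(c_0\cdots c_J)$. Then $g>0$ and
\[
\frac{\max g\kappa}{\min g\kappa}\le\Big(\frac{1+4\tau}{1-4\tau}\Big)^{2N}\le e^{20N\tau}=e^\eps .
\]

\emph{Step 4: removing the signs.} Complete $\ee$ to an orthonormal basis of the range of $\Pi_j$, with coordinates $v^0,v^1,\dots$. In these bases, $\Pi_jT_j$ restricted to the range of $\Pi_{j-1}$ is a matrix $\ee\ee^*+E_j$ with $\|E_j\|_{\HS}\le1/4$. Let $\omega_{j,i}$ be the Euclidean norm of row $i$ of $E_j$. Let $\lambda_j(v)$ be the list of the at most $2D-1$ linear forms
\[
v^0,\qquad 2\omega_{j,i}v^0\pm v^i\quad(i\ge1).
\]
For $j=0$ the list consists of $v^0$ only.

Suppose $\lambda_{j-1}(v)\ge0$. Since $\sum_i\omega_{j-1,i}^2\le1/16$, we have $\|v\|\le\frac43v^0$. The vector $w=\Pi_jT_jv$ then satisfies $w^0\ge\frac23v^0$ and $|w^i|\le\frac43\omega_{j,i}v^0$, so $\lambda_j(w)\ge0$. By Farkas' lemma there is a nonnegative matrix $S_j$ such that $\lambda_j(\Pi_jT_jv)=S_j\lambda_{j-1}(v)$ for all $v$ in the range of $\Pi_{j-1}$. Therefore $\tilde\Psi_{J+1}^0$ is the first entry of $S_{J+1}\cdots S_1$.

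\emph{Step 5: counting.} We make each of the choices above as a function of the objects it involves only. The scalar $c_j$ depends on the observations in blocks $j,j+1$, and $T_j$ on those in blocks $j-1,j,j+1$. Hence $\Pi_j$ and its basis depend on blocks $j-t,\dots,j+1$, and $S_j$ on the $t+4$ blocks $j-t-2,\dots,j+1$.

Pad the $S_j$ with zeros to a common size. Read $y$ from left to right, keeping the last $2L(t+4)\le10Lt$ letters in the state. Apply $S_j$ and $1/c_j$ when block $j+1$ ends, and apply the remaining factors at site $N$. This shows that $g$ has width $2D\ell^{10Lt}$, and Lemma \ref{reduce} ends the proof.
\end{proof}

\subsection{Equivalence for a fixed number of labels}

For fixed $k$ a different construction does much better. Its auxiliary state consists of a coarsely rounded backward message and a multiset of $m=O(\log(2N/\eps))$ labels. Positive expansions of the kind used here are familiar from Bernoulli factories \citep{nacu}.

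For a positive row vector $\gamma\in\mathbb R^k$, let $|\gamma|$ be the sum of its entries. Let $F(\gamma)$ be the row vector with entries $F_i(\gamma)=\gamma^i/|\gamma|^{m+1}$, where $i$ runs over the $\binom{m+k-1}{k-1}$ multi-indices of sum $m$. Put $\eta=\delta/6$.

\begin{lemma}\label{factory}
Let $G$ be a positive matrix with row sums in $[1-\eta,1]$ and $G(x,\cdot)\ge\delta G(\tilde x,\cdot)$ for all $x,\tilde x$. There is a nonnegative matrix $S_G$ such that, entrywise and for every $\gamma$,
\[
(1-e^{-\delta m/4})\,F(\gamma G)\le F(\gamma)S_G\le F(\gamma G).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the row vector of the column minima of $G$. Put $H=G-\one\nu\ge0$ and $a=\one-G\one\in[0,\eta]^k$. The power series
\[
\Theta_i(\gamma)=(\nu+\gamma H)^i(1-\gamma a)^{-m-1}
\]
has nonnegative coefficients. By homogeneity we may assume $|\gamma|=1$, and then $\Theta_i(\gamma)=F_i(\gamma G)$. As $\nu\ge\delta\gamma G$, we have $\nu+2\gamma H\le(2-\delta)\gamma G$. Also $(1-\gamma a)/(1-2\gamma a)\le1+\delta/4$. The terms of degree greater than $m$ therefore sum to at most
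\[
2^{-m-1}\Theta_i(2\gamma)\le\tfrac12(1-\delta/2)^m(1+\delta/4)^{m+1}\Theta_i(\gamma)\le e^{-\delta m/4}\Theta_i(\gamma).
\]
Delete them, and bring each remaining term to degree $m$ by multiplying it by a power of $|\gamma|$. The coefficients of the resulting polynomial form column $i$ of $S_G$.
\end{proof}

\begin{proposition}\label{polylog}
Assume \eqref{B}, let $r$ have width $R$, and put $m=\lceil\frac4\delta\log\frac{2N}\eps\rceil$. There is a TMC which is $\eps$-equivalent to \eqref{joint} and has size at most
\[
R\,(1+6B/\delta)^k\binom{m+k-1}{k-1}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the set of vectors whose coordinates are powers of $1-\eta$ lying in $[e^{-B},1]$. It has at most $(1+B/\eta)^k$ elements. Set $b_N=\one$. Given $b_n$, let $c_n=\max M_nb_n$. By \eqref{rows}, the coordinates of $M_nb_n/c_n$ lie in $[e^{-B},1]$. Round them up to obtain $b_{n-1}\in\mathcal B$. Since the rows of $M_1$ are equal, $b_0=\one$. The matrices
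\[
G_n(x,x')=\frac{M_n(x,x')\,b_n(x')}{c_n\,b_{n-1}(x)}
\]
satisfy the hypotheses of Lemma \ref{factory}. With $\gamma_0$ the uniform probability vector, $\kappa=c_1\cdots c_N\,|\gamma_0G_1\cdots G_N|$.

Let $\mathbf m$ be the column of multinomial coefficients, so that $F(\gamma)\mathbf m=1/|\gamma|$. Define
\[
g(y)=(c_1\cdots c_N)^{-1}F(\gamma_0)\,S_{G_1}\cdots S_{G_N}\,\mathbf m .
\]
Applying Lemma \ref{factory} $N$ times gives $1\ge g\kappa\ge1-Ne^{-\delta m/4}\ge1-\eps/2\ge e^{-\eps}$.

The quantities $b_{n-1}$, $c_n$ and $G_n$ are functions of $(n,y_n,b_n)$. Take as states the pairs $(b,i)$ with $b\in\mathcal B$. Give the transition from $(b,i)$ to $(b_n,i')$ the weight $S_{G_n}(i,i')/c_n$ if $b=b_{n-1}$, and zero otherwise. For each $y$, exactly one sequence in $\mathcal B$ is allowed and ends at $\one$. Thus $g$ has width $|\mathcal B|\binom{m+k-1}{k-1}$, and Lemma \ref{reduce} applies.
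\end{proof}

\subsection{Optimality for almost every homogeneous CRF}

All our lower bounds compare $P$ and $q$ on consecutive blocks of sites. The \emph{past} of a block means the values of all $(X_n,Y_n)$ preceding it.

\begin{lemma}\label{test}
Let $q$ come from a TMC of size $s$, and let $P$ be any law of $(X_{1:N},Y_{1:N})$.

(i) Fix a block, its past and its labels, and split its observations into two words $a,b$. The matrix $q(\text{labels},a,b\,|\,\text{past})$, indexed by $(a,b)$, has rank at most $\ell s$. This remains true after its entries are multiplied by a function of $a$ and by a function of $b$ and the last letter of $a$.

(ii) Consider $T\ge1$ consecutive blocks starting at site $1$. Suppose that, for each block and each past possible under both $P$ and $q$, the two conditional laws of the block are at distance at least $\eta$. Then $d(P,q)\ge\max(\eta,\,1-e^{-T\eta^2/2})$.
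\end{lemma}

\begin{proof}
(i) Let $n$ be the last site of $a$. Given $(X_n,W_n,Y_n)$, the two sides are independent. The rows sharing a value of $y_n$ thus form a matrix of rank at most $s$, and the multiplications rescale its rows and columns.

(ii) The first block gives the bound $\eta$. The affinity $\sum\sqrt{Pq}$ of two laws at distance $d$ lies between $1-d$ and $\sqrt{1-d^2}$. Summing out the blocks from last to first gives $1-d(P,q)\le(1-\eta^2)^{T/2}$.
\end{proof}

In the rest of this subsection $k\ge2$, $U_n=U$ and $V_n=V$. Let $A$ be the matrix with entries $e^{V(x,x')}$, and let $D_a=\operatorname{diag}(e^{U(x,a)})_{x\in\Omega}$. We call the CRF \emph{nondegenerate} if $A$ is invertible and no nonzero integer vector $(i_x)$ of sum zero makes $\sum_xi_xU(x,a)$ independent of $a$. Lebesgue-almost every pair $(U,V)$ is nondegenerate. We fix such a pair, on which constants may depend.

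The difficulty is that the forward and backward messages concentrate near fractal sets, which may have very small dimension. We show that an analytic function which is small on such a set is small elsewhere. To do so we complexify the simplex, in the manner of \citet{rugh}. Let
\[
\Gamma=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>2|\operatorname{Im}\zeta|\},\qquad
\mathcal O=\Big\{z\in\mathbb C^k:\sum_iz_i=1,\ z_i\bar z_j\in\Gamma\text{ for all }i,j\Big\}.
\]
The set $\mathcal O$ is open in an affine space of dimension $k-1$ and contains the open real simplex. For $z\in\overline{\mathcal O}$ we have $\sum_i|z_i|^2\le1$ and $z_i=\sum_jz_i\bar z_j\in\overline\Gamma$. Since $\Gamma$ is a convex cone, $z\mapsto zG/(zG\one)$ maps $\overline{\mathcal O}$ into $\mathcal O$ for every positive matrix $G$. Taking $G=(1-t)I+t\one\one^{\mathsf T}/k$ shows that $\mathcal O$ is star-shaped, hence connected.

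Let $(G_a)_{a\in\Lambda}$ be either the forward family $AD_a$ or the backward family $D_aA^{\mathsf T}$. Put $\varphi_a(z)=zG_a/(zG_a\one)$, and $\varphi_w=\varphi_{w_1}\circ\dots\circ\varphi_{w_n}$ for a word $w$. Lemma \ref{forget} applies to the $G_a$, with a suitable constant in \eqref{rows}. Moreover $|\sum_i z_iu_i|\ge\frac12\sum_i|z_i|u_i$ for $z\in\overline{\mathcal O}$ and $u>0$. It follows that
\begin{equation}\label{diam}
\operatorname{diam}\varphi_w(\overline{\mathcal O})\le C\theta^{|w|}\qquad\text{for some }\theta<1 .
\end{equation}
An infinite word thus determines a single point, lying in $\varphi_w(\overline{\mathcal O})$ for all its prefixes $w$. These points form a compact subset $K$ of the open real simplex, and $\varphi_a(K)\subset K$. Let $\mu$ be the law of the point determined by a uniformly random word. Then $\mu(\varphi_w(\mathcal O))\ge\ell^{-|w|}$.

\begin{lemma}\label{dense}
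There is $z^*\in K$ such that no nonzero holomorphic germ at $z^*$ vanishes on $K$ near $z^*$.
\end{lemma}

\begin{proof}
Let $I_m$ be the space of homogeneous polynomials of degree $m$ on $\mathbb C^k$ that vanish on $K$. The substitution $z\mapsto zG_a$ maps $I_m$ injectively into itself, hence onto itself. So $I_m$ is invariant under the group generated by the $G_a$, which contains all $D_aD_b^{-1}$. By nondegeneracy, distinct monomials of degree $m$ have distinct joint eigenvalues for these diagonal substitutions. Thus $I_m$ is spanned by monomials. As the points of $K$ are positive, $I_m=0$.

Fix a letter $a$. Let $z^*\in K$ and $u$ be left and right Perron vectors of $G_a$, with $z^*u=1$. In the chart $\zeta=z/(zu)-z^*$, the map $\varphi_a$ is a linear map $\mathcal L$ whose eigenvalues satisfy $0<|\lambda_j|<1$. Use Jordan coordinates, and give the monomial $\zeta^i$ the weight $|\lambda^i|$. Suppose a nonzero germ $F$ vanishes on $K$. Let $\omega$ be the largest weight occurring in $F$, and $F_0$ the polynomial made of the terms of weight $\omega$.

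For $\zeta\in K$ and large $n$ we have $F(\mathcal L^n\zeta)=0$. Also $(F-F_0)(\mathcal L^n\zeta)=O(\omega_1^n)$ for some $\omega_1<\omega$, because this holds for each of its monomials and for a Taylor remainder of high enough order. But $F_0(\mathcal L^n\zeta)$ is an exponential polynomial in $n$ whose bases all have modulus $\omega$. It can be $O(\omega_1^n)$ only if it is identically zero. Taking $n=0$, we find that $F_0$ vanishes on $K$. After homogenization this contradicts $I_m=0$.
\end{proof}

We use two published facts on plurisubharmonic (psh) functions on a domain. The constant $-\infty$ is excluded from this class.
\begin{itemize}
\item[(H)] A sequence of psh functions $u_n\le0$ that does not tend locally uniformly to $-\infty$ has a subsequence converging in $L^1_{\rm loc}$ to a psh function $u$. Along it, $\limsup_n\max_Eu_n\le\max_Eu$ for compact $E$ \citep[Section 3.2]{hormander}. For open $E$, the $L^1_{\rm loc}$ convergence and the sub-mean inequality give $\liminf_n\sup_Eu_n\ge\sup_Eu$.
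\item[(S)] For $u$ psh and $\eta>0$, the points $z$ where the Lelong number $\lim_{\rho\to0}(\sup_{\mathbb B(z,\rho)}u)/\log\rho$ is at least $\eta$ form a proper analytic subset \citep{siu}. Here $\mathbb B(z,\rho)$ is the ball of center $z$ and radius $\rho$.
\end{itemize}

The next proof repeatedly halves a growth exponent on smaller pieces. This strategy is known from the propagation of smallness for elliptic equations \citep{logunov}.

\begin{lemma}\label{small}
For every compact $K_0\subset\mathcal O$ there are $C,\gamma>0$ such that every holomorphic $F$ on $\mathcal O$ with $|F|\le1$ satisfies $\max_{K_0}|F|\le C\|F\|_{L^2(\mu)}^\gamma$.
\end{lemma}

\begin{proof}
Choose an open set $\mathcal O'$, relatively compact in $\mathcal O$, which contains $K_0$ and all $\varphi_a(\overline{\mathcal O})$. For $u$ psh and bounded above on $\mathcal O$, put $\Delta(u)=\sup_{\mathcal O}u-\sup_{\mathcal O'}u$. We claim that there is $n_0$ such that every such $u$ admits a word $w$ with $1\le|w|\le n_0$ and
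\begin{equation}\label{halve}
\Delta(u\circ\varphi_w)\le\tfrac12\Delta(u),\qquad\sup_{\mathcal O}u\circ\varphi_w\ge\sup_{\mathcal O}u-n_0\Delta(u).
\end{equation}
If $\Delta(u)=0$, then $u$ is constant and there is nothing to prove. If the claim is false, we can thus find for each $n$ a counterexample $u_n$ to the value $n_0=n$, normalized by $\sup_{\mathcal O}u_n=0$ and $\sup_{\mathcal O'}u_n=-1$. Let $u$ be a limit given by (H).

The $\varphi_a$ are biholomorphic near $K$. So there are $\rho_0>0$ and $c_0\in(0,1)$ such that, for $z\in K$ and $\rho\le\rho_0$, the ball $\mathbb B(z,\rho)$ lies in $\mathcal O$ and its image under $\varphi_a$ contains $\mathbb B(\varphi_a(z),c_0\rho)$. By (S) and Lemma \ref{dense}, there is $z\in K$ at which the Lelong number of $u$ is less than $1/(4\log(1/c_0))$. Let $w^{(i)}$ be the prefix of length $i$ of a word determining $z$, and let $m_i$ be the maximum of $u$ on $\varphi_{w^{(i)}}(\overline{\mathcal O})$. This set contains $\mathbb B(z,\rho_0c_0^i)$, so $m_i\ge-i/4-O(1)$.

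Hence $m_i-m_{i+1}<1/2$ for some $i\ge1$. Put $w=w^{(i)}$. The open set $\varphi_w(\mathcal O')$ contains $\varphi_{w^{(i+1)}}(\overline{\mathcal O})$. By (H), along the subsequence, $\limsup\Delta(u_n\circ\varphi_w)\le m_i-m_{i+1}<1/2$, and $\sup_{\mathcal O}u_n\circ\varphi_w$ stays bounded below. For large $n$ this contradicts the choice of $u_n$, which proves the claim.

Now let $F\ne0$ and $t=\sup_{\mathcal O'}|F|\le1$. Iterate \eqref{halve}, starting from $u=\log|F|\le0$. We obtain an infinite word all of whose prefixes $w$ satisfy
\[
\sup_{\varphi_w(\mathcal O)}u\ge\sup_{\mathcal O}u-2n_0\Delta(u)\ge2n_0\log t .
\]
Cauchy's estimates bound the gradient of $F$ near $K$ by a constant. By \eqref{diam}, there is then a prefix of length at most $C(1+\log(1/t))$ with $|F|\ge t^{2n_0}/2$ on all of $\varphi_w(\mathcal O)$. This set has $\mu$-measure at least $\ell^{-|w|}$, so $\|F\|_{L^2(\mu)}\ge c\,t^{C}$.
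\end{proof}

Write $\mu^+$ and $\mu^-$ for the measure $\mu$ of the forward and backward families. Consider the kernel
\[
\Phi(z,z')=\frac{z_1z_1'}{2\sum_iz_iz_i'} .
\]
On $\mathcal O\times\mathcal O$ we have $\operatorname{Re}(z_iz_i')\ge\frac35|z_iz_i'|$, so $\Phi$ is holomorphic and $|\Phi|\le1$. For probabilities $\lambda,\lambda'$ on $\mathcal O$, let $\Phi_{\lambda,\lambda'}:L^2(\lambda')\to L^2(\lambda)$ be the integral operator with this kernel.

\begin{lemma}\label{sing}
If $m\ge1$ and $j\le\binom{m+k-1}{k-1}$, then $\sigma_j(\Phi_{\mu^+,\mu^-})\ge e^{-Cm}$.
\end{lemma}

\begin{proof}
Take a real orthonormal basis $e_1,\dots,e_{k-1}$ of $\one^\perp$. Let $\lambda$ be uniform on the torus of points $z=\one/k+k^{-1/2}\sum_i\zeta_ie_i$ with all $|\zeta_i|=\rho$, where $\rho>0$ is small. On this torus,
\[
\frac1{\sum_iz_iz_i'}=k\sum_{n\ge0}\Big(-\sum_i\zeta_i\zeta_i'\Big)^n .
\]
The monomials in $\zeta$ are orthogonal in $L^2(\lambda)$. Each of the $\binom{m+k-1}{k-1}$ monomials of degree at most $m$ therefore gives this kernel a singular value at least $\rho^{2m}$. Since $|z_1|$ is bounded below on the torus, $\sigma_j(\Phi_{\lambda,\lambda})\ge c\rho^{2m}$.

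For any $\lambda'$, the image under $\Phi$ of a unit vector of $L^2(\lambda')$ is holomorphic on $\mathcal O$ and bounded by $1$. Lemma \ref{small} and the min-max principle give $\sigma_j(\Phi_{\lambda,\lambda'})\le C\sigma_j(\Phi_{\mu^\pm,\lambda'})^\gamma$. As $\Phi$ is symmetric, the same holds in the second variable. Hence $\sigma_j(\Phi_{\lambda,\lambda})\le C\sigma_j(\Phi_{\mu^+,\mu^-})^{\gamma^2}$.
\end{proof}

\begin{proposition}\label{generic}
Let the CRF be homogeneous and nondegenerate. Let $r$ be a Markov chain whose initial and transition probabilities are at least $\pi>0$. There are $c,N_0>0$, depending only on $U,V,\pi$, with the following property. If $N\ge N_0$ and $e^{-N}\le\eps\le1-e^{-N^{1/3}}$, then every TMC with $d(P,q)\le\eps$ has size
\[
s\ge c\,\big(\log(N/\eps)\big)^{k-1}.
\]
\end{proposition}

\begin{proof}
Put $m=\lfloor c_1\log(N/\eps)\rfloor$, with $c_1$ to be chosen, and suppose that $\ell s<\binom{m+k-1}{k-1}$. It suffices to deduce $d(P,q)>\eps$.

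Consider a block of $2L$ sites, and fix its past and its labels. Let $a,b\in\Lambda^L$ be its two halves, and let $n$ be the last site of $a$. The messages at $n$ are the row vectors
\[
\alpha=\one^{\mathsf T}D_{y_1}AD_{y_2}\cdots AD_{y_n},\qquad\beta=\one^{\mathsf T}D_{y_N}A^{\mathsf T}\cdots D_{y_{n+1}}A^{\mathsf T},
\]
and $1/\kappa(y)=2\Phi(\alpha/|\alpha|,\beta/|\beta|)/(\alpha_1\beta_1)$. Let $z$ be the forward point of any infinite word beginning with $a_L\cdots a_1$. Let $z'$ be the backward point of any infinite word beginning with $b$. By \eqref{diam}, the normalized messages are within $C\theta^L$ of $z$ and $z'$.

The quantity $r(y)f(x,y)/(\alpha_1\beta_1)$ is the product of a function of $a$, the transition probability $r(b_1|a_L)$, and a function of $b$ and of the variables after the block. Summing over the latter gives
\begin{equation}\label{block}
P(\text{labels},a,b\,|\,\text{past})=g(a)\,r(b_1|a_L)\,g'(b)\,\big[\Phi(z,z')+O(\theta^L)\big]
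\end{equation}
with $g,g'>0$. The bracket is an average of values of $\Phi$ at real points, so it lies in $(0,1)$. Changing one pair $(x_i,y_i)$ changes $P(x,y)$ by a bounded factor. Hence the left side of \eqref{block} is at least $e^{-CL}$, and so is the factor before the bracket.

Let $\eta$ be the distance between the conditional laws of the block under $P$ and $q$. Divide the corresponding matrix of $q$ by the factor before the bracket. By Lemma \ref{test}(i), this gives a kernel of rank at most $\ell s$ on pairs of infinite words, uniformly within $C\theta^L+\eta e^{CL}$ of $\Phi(z,z')$. Under uniformly random words, $z$ and $z'$ have laws $\mu^+$ and $\mu^-$. Lemma \ref{sing} yields
\[
e^{-Cm}\le\sigma_{\ell s+1}(\Phi_{\mu^+,\mu^-})\le C\theta^L+\eta e^{CL}.
\]
Take $L=C_2m$, with $C_2$ a large integer. Then $\eta\ge e^{-C_3m}$ for every block and every past.

Choose $c_1$ so small that $e^{-C_3m}\ge(N/\eps)^{-1/8}$ and $2L\le N$, and apply Lemma \ref{test}(ii). If $\eps\le1/N$, then $d(P,q)\ge\eps^{1/4}>\eps$. If $\eps>1/N$, then $\eta\ge N^{-1/4}$ and there are at least $cN/\log N$ blocks, so $d(P,q)>1-e^{-N^{1/3}}\ge\eps$ for large $N$.
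\end{proof}

Propositions \ref{polylog} and \ref{generic} determine the minimal size up to a constant factor. Below $c(\log N)^{k-1}$ auxiliary states, a single labelled sequence distinguishes the TMC from \eqref{joint} with probability tending to one. This applies in particular to every HMC and pairwise Markov chain on the original labels.

\subsection{Optimality in the worst case}

\begin{proposition}\label{worst}
For each $B>0$ there are $c,C>0$ with the following property. Let $N\ge\ell^C$ and let $r$ be uniform. There is a CRF satisfying \eqref{B} for which every TMC with $d(P,q)\le1/2$ has size at least $\exp(c\sqrt{\log\ell\,\log N})$.
\end{proposition}

\begin{proof}
Choose $\omega\in(0,1/2]$ with $(1+\omega)/(1-\omega)\le e^B$. Let $t\ge2$ and $K=\ell^t$. The labels are triples $(w,\lambda,\lambda')\in\Lambda^t\times\{\pm1\}^2$. Use blocks of $2t$ sites, with zero potentials between blocks and on leftover sites, so that the blocks are independent under $P$. Within a block, let $\chi_i$ be $1$ if $y_i$ is the $i$-th letter of the doubled word $w_iw_i$, and $0$ otherwise. Give the block the weight
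\[
(1+\omega\lambda_1)\prod_{i=1}^{2t}(1+\omega\lambda_i\lambda_i'\chi_i)\prod_{i=1}^{2t-1}\big(1+\omega\lambda_i'\lambda_{i+1}1_{w_i=w_{i+1}}\big)\,(1+\omega\lambda_{2t}').
\]
This defines a CRF satisfying \eqref{B}. Expand the product and sum over the signs. Only the terms of degree $0$ and $4t+1$ in $\omega$ survive. If the observations of the block are $a,b\in\Lambda^t$, its partition function is therefore
\[
(4K)^{2t}(1+\tau1_{a=b}),\qquad\tau=\omega^{4t+1}K^{-2t}.
\]
For fixed labels, the probability of the block is thus $g(a)g'(b)/(1+\tau1_{a=b})$, with $g(a)g'(b)\ge\ell^{-Ct^2}$.

The matrix with entries $1/(1+\tau1_{a=b})$ is $\one\one^{\mathsf T}-\frac\tau{1+\tau}I$, and all its $K$ singular values are at least $\tau/2$. Any matrix of rank less than $K$ differs from it by at least $\tau/(2K)$ in some entry. If $\ell s<K$, Lemma \ref{test}(i) then shows that the conditional laws of each block are at distance at least $\ell^{-C_4t^2}$.

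Take $t=\lfloor\sqrt{\log N/(4C_4\log\ell)}\rfloor$, which is at least $2$ when $N\ge\ell^C$ with $C$ large. The distance is at least $N^{-1/4}$ on each of $\lfloor N/2t\rfloor$ blocks, so Lemma \ref{test}(ii) gives $d(P,q)>1/2$. Hence $d(P,q)\le1/2$ forces $s\ge\ell^{t-1}$.
\end{proof}

Finally, assumption \eqref{B} cannot be dropped. The argument is a variant of the rectangle bound for set disjointness of \citet{bfs}.

\begin{proposition}\label{expo}
Let $\ell$ be large, $k=\ell^2+1$, $N=\ell^8$, and let $r$ be uniform. There is a CRF \eqref{crf} for which every TMC with $d(P,q)\le1/2$ has size at least $4^\ell/(8\ell)$.
\end{proposition}

\begin{proof}
Use independent blocks of $2\ell$ sites as above, with observations $a,b\in\Lambda^\ell$. A \emph{match} is an index $i$ with $a_i=b_i$. The labels are $0$ and the pairs $(i,v)\in\{1,\dots,\ell\}\times\Lambda$. A change of label inside a block has potential $-t^2$. The label $(i,v)$ receives potential $t$ at the first site. It also receives $-t^2$ at each of the sites $i$ and $\ell+i$ where the letter is not $v$. All other potentials are zero. As $t\to\infty$, $P$ tends to a law $P^*$ under which the label is constant on each block and equals $0$ exactly when there is no match. Fix $t$ with $d(P,P^*)\le1/4$.

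Put $\eta=1/(128\ell^3)$. Suppose that, for some block and some past, the conditional laws under $P^*$ and $q$ are within $\eta$. Condition both on label $0$ at the last site of $a$, an event of $P^*$-probability $(1-1/\ell)^\ell\ge1/4$. We get laws $P',q'$ of $(a,b)$ with $d(P',q')\le8\eta$. The law $P'$ gives no mass to matches and is at most four times the uniform law. The law $q'$ is a mixture of at most $\ell s$ laws under which $a$ and $b$ are independent.

Take one component of the mixture. Let $\rho$ be its probability of a match, and let $\mu_i,\nu_i$ be the laws of $a_i,b_i$. Put $A_i=\{v:\mu_i(v)\ge\nu_i(v)\}$. Then
\[
\mu_i(\Lambda\setminus A_i)+\nu_i(A_i)=\sum_v\min(\mu_i(v),\nu_i(v))\le\sum_v\sqrt{\mu_i(v)\nu_i(v)}\le\sqrt{\ell\rho}.
\]
So the component gives mass at least $1-\ell\sqrt{\ell\rho}$ to the rectangle $\prod_iA_i\times\prod_i(\Lambda\setminus A_i)$, whose uniform measure is at most $4^{-\ell}$.

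The mean of $\rho$ over the components is at most $8\eta$. By concavity, the union of the rectangles has $q'$-mass at least $1-\ell\sqrt{8\ell\eta}=3/4$, hence $P'$-mass at least $1/2$. This gives $4\ell s\,4^{-\ell}\ge1/2$.

Thus, if $s<4^\ell/(8\ell)$, Lemma \ref{test}(ii) applies to $P^*$ with this $\eta$ and $T=\lfloor\ell^7/2\rfloor$. Since $T\eta^2\to\infty$, we get $d(P^*,q)>3/4$ for large $\ell$, and so $d(P,q)>1/2$.
\end{proof}

\subsection{TMCs in natural language processing}

In tagging, $p$ is a trained CRF and $r$ is a language model, such as an $n$-gram model or an HMC. Propositions \ref{poly} and \ref{polylog} merge them into one hidden Markov model. Its posterior is exactly $p$, so all Bayesian classifiers are unchanged. The potentials $U_n$ may use any features of the word $y_n$, and the overhead in Proposition \ref{polylog} does not depend on the vocabulary. Both proofs use only \eqref{rows}, so they also cover transition potentials $V_n(x_n,x_{n+1},y_{n+1})$ that satisfy \eqref{B} for each letter.

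The merged model also answers questions that the CRF alone leaves undefined. By \eqref{equiv}, every conditional probability under $q$ is within a factor $e^{\pm2\eps}$ of its value under $P$, however rare the conditioning event. The forward-backward recursions of the TMC therefore handle, with this relative accuracy, tagging with missing words, the probability of a tag sequence, and the generation of words from tags. The first of these tasks is the sequence version of the expected prediction problem of \citet{khosravi}.

\section{Conclusion and perspectives}

With bounded transition potentials, the equivalence between CRFs and hidden Markov models does not rest on a special law of observations. It holds for every hidden Markov law, to any accuracy, with a polynomial number of auxiliary states. For a generic homogeneous CRF and positive Markov observations, the exact order is $(\log(N/\eps))^{k-1}$. With unbounded transition potentials, specifying $p$ and $r$ separately can be exponentially more concise than any TMC.

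Several questions remain. Our constants grow quickly with $B$, and Proposition \ref{poly} bounds the size of the model, not the time needed to compute it. We do not know the order of growth for degenerate homogeneous CRFs, nor whether $\sqrt k$ is the right exponent in Proposition \ref{expo}. It would also be interesting to treat potentials computed by recurrent networks.

\end{document}
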